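# Finite-size limits of low-rank matrix estimation: the optimal rate in the non-symmetric case

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurate the Replica-Symmetric formula is for a rectangular low-rank matrix observed in Gaussian noise. For every fixed rank, and all bounded priors with invertible covariance, the free energy exceeds the formula by at most $Cn^{-1/2}$. This order is attained exactly when the variational problem has more than one solution. When it has finitely many solutions, we compute the coefficient of $n^{-1/2}$, the limiting law of the log-likelihood ratio and the minimum mean squared error, including at first-order transitions. For priors that only have a second moment, the free energy is subadditive but its convergence can be arbitrarily slow.

## 1 Introduction

Let $U$ and $V$ be independent $n\times k$ and $m\times k$ matrices with i.i.d. rows. One wants to estimate $UV^\intercal$ from

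$$Y=\sqrt{\lambda/n}\;UV^\intercal+Z, \tag{1}$$

where $Z$ has independent standard Gaussian entries. For $k$ fixed and $m/n\to\alpha$, Miolane [14] proved that the free energy $F_{n,m}$ of this problem converges to the Replica-Symmetric value $\Phi$ predicted in [13]. He deduced the limit of the minimum mean squared error (MMSE) outside an exceptional set of values of $\lambda$. His theorem has no error bound, and the exceptional set can contain the information-theoretic threshold itself.

Error bounds came later, for bounded priors. In rank one, Chen [5] obtained the rate $(\log n/n)^{1/3}$ after integration over the strength of a side channel. Reeves [17] obtained the rate $n^{-1/5}$ in every fixed rank, and remarked that it is probably not optimal. This is the best pointwise bound for (1) that we know of.

More is known for the symmetric model, whose interaction is a convex function of the overlap. There Guerra's interpolation gives a bound at finite size [12]. In rank one, El Alaoui, Krzakala and Jordan [9] found a correction of order $1/n$ away from the transitions. The interaction in (1) is not convex, and for $k\ge2$ the overlaps are non-symmetric matrices, whose concentration is harder to control [2].

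In this paper we find the optimal rate. For bounded priors with invertible covariance and any fixed rank, we prove that

$$0\le F_{n,m}(\lambda)-\Phi(\lambda,m/n)\le Cn^{-1/2},$$

with no non-degeneracy assumption on the variational problem. We prove a matching lower bound at every first-order transition.

When the optimizers are finite in number, we identify the correction. Each optimizer carries a Gaussian fluctuation of the free energy, and the sample selects the largest one, as in the random field Curie–Weiss model [1]. In particular, when exactly two optimizers coexist, the MMSE converges to the midpoint of its jump.

## 2 Main results

### 2.1 Rank-$k$ matrix estimation

The rows of $U$ and $V$ have laws $P_U$ and $P_V$ on $\mathbb R^k$. We always assume that these laws have finite second moments and invertible covariance matrices. We write $|\cdot|$ for Euclidean and Frobenius norms, and $S_k^+$ for the positive semidefinite $k\times k$ matrices.

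Let $\mathcal Z_n(\lambda)$ be the likelihood ratio of $Y$ with respect to pure noise, and let $F_{n,m}(\lambda)=\frac1n\mathbb E\log\mathcal Z_n(\lambda)$. With $M_2=\mathbb E(U_1^\intercal V_1)^2$, the mutual information and the MMSE per entry are

$$\frac1nI(U,V;Y)=\frac{\lambda m}{2n}M_2-F_{n,m}(\lambda),\qquad \mathrm{MMSE}_n(\lambda)=M_2-\frac{2n}{m}F_{n,m}'(\lambda). \tag{2}$$

The limit is described by a linear channel. For a law $P$ and $x\in S_k^+$, put

$$\Lambda_{P,x}(b)=\log\int e^{u^\intercal b-u^\intercal xu/2}\,dP(u).$$

Let $X\sim P$ and $\zeta\sim\mathcal N(0,x)$ be independent. Denote by $L_{P,x}$, $\hat X_{P,x}$ and $C_{P,x}$ the value, gradient and Hessian of $\Lambda_{P,x}$ at $xX+\zeta$. The last two are the posterior mean and covariance of $X$. Define $\psi_P(x)=\mathbb EL_{P,x}$, $F_P(x)=\mathbb E\hat X_{P,x}\hat X_{P,x}^\intercal$, and

$$\mathcal F(q_u,q_v)=\psi_{P_U}(\lambda\alpha q_v)+\alpha\psi_{P_V}(\lambda q_u)-\frac{\lambda\alpha}2\operatorname{Tr}(q_uq_v),$$

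$$\Gamma(\lambda,\alpha)=\{(q_u,q_v)\in(S_k^+)^2:\ q_u=F_{P_U}(\lambda\alpha q_v),\ q_v=F_{P_V}(\lambda q_u)\}.$$

We use two results of [14, Section 2.7 and Appendix A].

- **(M1)** If $m/n\to\alpha$, then $F_{n,m}(\lambda)\to\Phi(\lambda,\alpha):=\max_{\Gamma(\lambda,\alpha)}\mathcal F=\sup_{q_v}\inf_{q_u}\mathcal F$.
- **(M2)** For every $P$ with a finite second moment, in any dimension, $\psi_P$ is convex, $\nabla\psi_P=F_P/2$, and $F_P$ is non-decreasing for the Loewner order $\preceq$.

We call the maximizers of $\mathcal F$ on $\Gamma(\lambda,\alpha)$ the *optimal couples*, and denote their set by $\Gamma^*(\lambda,\alpha)$.

### 2.2 The Replica-Symmetric formula as an infimum

Subadditivity in the sense of Guerra and Toninelli [10] holds even though the interaction is not convex.

**Theorem 1.** *If $n=n_1+n_2$ and $m=m_1+m_2$ with positive integers, then*

$$nF_{n,m}(\lambda)\le n_1F_{n_1,m_1}(\lambda)+n_2F_{n_2,m_2}(\lambda).$$

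*Consequently $F_{n,m}(\lambda)\ge\Phi(\lambda,m/n)$ for all $n$ and $m$.*

*Proof.* Give each entry $(i,j)$ its own signal-to-noise ratio. By (M2), applied to the vector $(U_i^\intercal V_j)_{i,j}$, the expected log-likelihood ratio is a convex function of this array of ratios. It is also invariant under permutations of the rows.

The right-hand side corresponds to the block-diagonal array with values $\lambda/n_1$ and $\lambda/n_2$. Every column of this array sums to $\lambda$, so its average over row permutations is the constant array $\lambda/n$. Jensen's inequality gives the first claim. Hence $F_{n,m}\ge F_{jn,jm}$ for all $j$, and (M1) gives the second. ∎

At this level of generality, no rate can be added to (M1).

**Proposition 1.** *Let $k=1$, $\lambda>0$, and let $P_V$ be uniform on $\{-1,1\}$. For every sequence $\varepsilon_n\to0$, there is a law $P_U$ with finite variance such that $F_{n,n}(\lambda)-\Phi(\lambda,1)\ge\varepsilon_n$ for all large $n$.*

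The proof is in the Appendix.

### 2.3 The optimal rate

**Theorem 2.** *Let $k\ge1$ be fixed, and let $P_U,P_V$ have bounded support. For every compact subset of $(0,\infty)^2$ there is a constant $C$ such that, whenever $(\lambda,m/n)$ lies in that set,*

$$0\le F_{n,m}(\lambda)-\Phi(\lambda,m/n)\le Cn^{-1/2}.$$

*Moreover, fix $\lambda,\alpha>0$ and let $n\to\infty$ with $|m-\alpha n|\le1$.*

1. *If there is one optimal couple, then $\sqrt n\,(F_{n,m}(\lambda)-\Phi(\lambda,\alpha))\to0$.*
2. *If there is more than one, then $\Phi(\cdot,\alpha)$ is not differentiable at $\lambda$, and $\liminf\sqrt n\,(F_{n,m}(\lambda)-\Phi(\lambda,\alpha))>0$.*

**Example.** The second case occurs for all $k$ and $\alpha$. Let $P_U=P_V=P$ have i.i.d. coordinates, each a two-point variable with mean zero, variance one and entropy $H_0<\sqrt\alpha/(2+2\alpha)$.

The mutual information is at most the entropy, so (2) gives $\Phi\ge k(\lambda\alpha/2-(1+\alpha)H_0)$. This is positive at some $\lambda_1<\alpha^{-1/2}$. The function $F_P$ is bounded and $F_P(x)=x+o(|x|)$. Hence $\Gamma=\{0\}$ for small $\lambda$, and the non-zero points of $\Gamma$ stay away from $0$ for $\lambda\le\lambda_1$. At the threshold $\lambda_c=\sup\{\lambda:\Phi=0\}$, the couple $0$ is optimal. So is any limit of optimal couples as $\lambda\downarrow\lambda_c$, and such a limit is non-zero.

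### 2.4 The second-order formula and its consequences

We need the overlap between two different phases. Call a $k\times k$ matrix $c$ *admissible* for $(x,x')$ if $\begin{pmatrix}x&c\\c^\intercal&x'\end{pmatrix}\succeq0$. For such $c$, put

$$F_P(x,x';c)=\mathbb E\,\hat X_{P,x}\hat X_{P,x'}^\intercal,$$

where the two channels have the same input $X$ and jointly Gaussian noises with $\mathbb E\zeta\zeta'^\intercal=c$.

Let $q\ne q'$ be optimal couples and $0\le t<\lambda$. We show in Lemma 7 that the equations

$$c_u=F_{P_U}(\lambda\alpha q_v,\lambda\alpha q_v';t\alpha c_v),\qquad c_v=F_{P_V}(\lambda q_u,\lambda q_u';tc_u) \tag{3}$$

have exactly one solution with $c_u(t)$ admissible for $(q_u,q_u')$ and $c_v(t)$ admissible for $(q_v,q_v')$. Set

$$Q(q)=\operatorname{Tr}(q_uq_v),\qquad J_{q,q}=-\lambda Q(q),\qquad J_{q,q'}=\int_0^\lambda\operatorname{Tr}\big(c_u(t)^\intercal c_v(t)\big)\,dt.$$

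Let $L_U^q=L_{P_U,\lambda\alpha q_v}$, built with one input common to all $q$ and with independent noises for different $q$. Define $L_V^q=L_{P_V,\lambda q_u}$ in the same way, and put

$$\Sigma_{q,q'}=\operatorname{Cov}(L_U^q,L_U^{q'})+\alpha\operatorname{Cov}(L_V^q,L_V^{q'})+\alpha J_{q,q'}. \tag{4}$$

**Theorem 3 (Second-order formula).** *Let $k$ be fixed, let $P_U,P_V$ have bounded support, and assume that $\Gamma^*=\Gamma^*(\lambda,\alpha)$ is finite. Then $\Sigma$ is the covariance matrix of a centered Gaussian vector $(\xi_q)_{q\in\Gamma^*}$. For every $\sigma\in\mathbb R$, as $n\to\infty$ with $|m-\alpha n|\le1$,*

$$\frac{\log\mathcal Z_n(\lambda+\sigma/\sqrt n)-n\Phi(\lambda,\alpha)}{\sqrt n}\ \longrightarrow\ \max_{q\in\Gamma^*}\Big\{\xi_q+\frac{\sigma\alpha}2Q(q)\Big\} \tag{5}$$

*in law, and the expectations converge. In particular,*

$$F_{n,m}(\lambda)=\Phi(\lambda,\alpha)+n^{-1/2}\,\mathbb E\max_q\xi_q+o(n^{-1/2}).$$

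The optimal couples may be singular matrices or degenerate critical points, and they need not be comparable for $\preceq$. By Theorem 2 and the convexity of $\Phi(\cdot,\alpha)$, there is a single optimal couple for all but countably many $\lambda$, and (5) is then a central limit theorem. If $\Gamma^*$ is infinite, Theorem 2 gives the order of the correction, but we do not identify its coefficient.

**Corollary 1 (The MMSE at a transition).** *Under the assumptions of Theorem 3, let $q^\sigma$ attain the maximum in (5). Then*

$$\mathrm{MMSE}_n(\lambda+\sigma/\sqrt n)\to M_2-\mathbb E\,Q(q^\sigma).$$

*If $\Gamma^*$ has exactly two elements $q,q'$, then $Q(q)\ne Q(q')$ and*

$$\mathrm{MMSE}_n(\lambda)\to M_2-\tfrac12\big(Q(q)+Q(q')\big).$$

*Proof.* By Lemma 6 below, the expectations of the left-hand side of (5) have uniformly Lipschitz derivatives in $\sigma$. Their limit is therefore differentiable, and the derivatives converge. The one-sided derivatives of the limit are the expectations of the smallest and of the largest value of $\alpha Q/2$ among the maximizers. These two values thus agree almost surely, and (2) gives the first claim.

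By (13) below, the limit is at least $\max(\sigma\Phi'_-,\sigma\Phi'_+)$, where $\Phi'_\pm$ are the one-sided derivatives at $\lambda$. With two couples, Theorem 2 then shows that the limit is not affine, so $Q(q)\neq Q(q')$. Ties therefore have probability zero. Since $\xi_q-\xi_{q'}$ is symmetric, each couple is selected with probability $1/2$ at $\sigma=0$. ∎

At such a point, the MMSE formula of [14] fails for both optimal couples.

## 3 Proof technique

After adding side information, the free energy almost solves a Hamilton–Jacobi equation, with an error bounded by the variance of the overlap. This point of view is due to Mourrat [15] and is developed in [5, 7]. We use two further ingredients.

- *A sharper variance bound.* Like Reeves [17], we compare the overlap with increments of the log-likelihood along a continuous observation. We then apply a Poincaré inequality to the increment itself. Its variance is small wherever the mean overlap varies little.
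- *An explicit upper barrier.* The Replica-Symmetric value defines a supersolution whose curvature grows like the inverse of the remaining time. Curvature bounds of this form also govern sharp vanishing-viscosity rates [4]. A penalty of order $1/n$ keeps the comparison away from singular side channels.

Together they give the upper bound, and also concentration along Guerra's interpolation until a remaining time of order $n^{-1/2}$. On that interval we follow characteristic functions, as in [11]. In the last window, the rescaled log-likelihood converges to a random convex function whose slopes are the optimal couples.

The lower bound has a simpler source. The function $F_{n,m}$ lies above $\Phi$ and has curvature $O(\sqrt n)$, so it cannot come too close to a corner of $\Phi$.

## 4 A sharper decorrelation principle

### 4.1 Adding side information

For pairs $p=(p_u,p_v)$ of $k\times k$ matrices, let $p\cdot p'$ be the entrywise scalar product, and set

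$$p^\dagger=(p_v,p_u),\qquad \mathsf H(p)=\operatorname{Tr}(p_u^\intercal p_v)=\tfrac12\,p\cdot p^\dagger .$$

Let $\mathcal C=(S_k^+)^2$ and $I=(I_k,I_k)$. Orders, inverses and traces of pairs are those of the corresponding block-diagonal matrices. We have $|\mathsf H(p)|\le|p|^2/2$ and

$$\mathsf H(p+p')=\mathsf H(p)+p^\dagger\cdot p'+\mathsf H(p').$$

On $\mathcal C$ all three terms are non-negative, so $\mathsf H$ is non-decreasing there.

In this section $\mathbf X=(U,V)$ may have any law with uniformly bounded rows, and $m=O(n)$. For $t\ge0$ and $h\in\mathcal C$, we observe

$$\sqrt{t/n}\,UV^\intercal+Z,\qquad Uh_u^{1/2}+Z_u,\qquad Vh_v^{1/2}+Z_v,$$

with independent standard Gaussian noises. Let $\mathcal Z(t,h)$ be the likelihood ratio and $G(t,h)=\frac2n\mathbb E\log\mathcal Z(t,h)$. Brackets $\langle\cdot\rangle$ and hats denote posterior means. The overlap of two configurations is

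$$R(\mathbf x,\mathbf x')=\tfrac1n(u^\intercal u',v^\intercal v').$$

We write $R$ for the overlap of two posterior samples. By the Nishimori identity, its law is unchanged if one sample is replaced by $\mathbf X$. Put $\operatorname{Var}R=\mathbb E|R-\mathbb ER|^2$.

By (M2), $G$ is jointly convex. Its derivatives in $t$ and $h$ are

$$\partial_tG=\mathbb E\mathsf H(R)=\frac{\mathbb E|\langle uv^\intercal\rangle|^2}{n^2},\qquad \nabla G=\mathbb ER=\frac1n\mathbb E(\hat U^\intercal\hat U,\hat V^\intercal\hat V). \tag{6}$$

They are bounded and non-decreasing in $(t,h)$. It follows that

$$|\partial_tG-\mathsf H(\nabla G)|\le\tfrac12\operatorname{Var}R. \tag{7}$$

We also use a standard second-derivative formula (see [14, Appendix A] or [7, Section 2.2]). If a vector $y$ is observed with an additional signal-to-noise ratio $r$, then $\partial_r\mathbb E|\hat y|^2=\mathbb E|\operatorname{Cov}(y)|^2$, where $\operatorname{Cov}$ is the posterior covariance. Thus the second derivative of $G$ in the direction $I$ is

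$$G''=\tfrac1n\mathbb E|\operatorname{Cov}(\mathbf X)|^2 .$$

**Lemma 1 (The two overlaps are positively correlated).** *If $U$ and $V$ are independent and $t>0$, then $\partial_tG\ge\mathsf H(\nabla G)$.*

*Proof.* Take an independent copy $(U',V')$ with its own side information. Observe $UV^\intercal$ and $U'V'^\intercal$ with strength $t(1-r)$, and $UV'^\intercal$ and $U'V^\intercal$ with strength $tr$. The free energy is convex in $r\in[0,1]$ and symmetric under $r\mapsto1-r$, so its derivative at $0$ is non-positive. At $r=0$ the two copies are independent, and that derivative is a positive multiple of $\mathsf H(\nabla G)-\partial_tG$. ∎

### 4.2 Overlap concentration

Let $\mathcal D$ be the finite set of directions $(ee^\intercal,0)$ and $(0,ee^\intercal)$, where $e$ is a basis vector of $\mathbb R^k$ or the normalized sum of two basis vectors. To $d\in\mathcal D$ we associate the vector $y=Ue$ or $y=Ve$, respectively.

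Suppose $h\succeq2\delta I$. Start from the observations at $(t,h-\delta d)$, and observe in addition a Brownian motion with drift $y$. This realizes the models $(t,h+rd)$, for $|r|\le\delta$, on one filtration. Write $\mathcal Z_r$ and $\hat y_r$ for their likelihood ratios and posterior means, and set

$$\Xi_d^+=\frac2{n\delta}\log\frac{\mathcal Z_\delta}{\mathcal Z_0},\qquad \Xi_d^-=\frac2{n\delta}\log\frac{\mathcal Z_0}{\mathcal Z_{-\delta}} .$$

**Lemma 2.** *If $h\succeq2\delta I$, then at the point $(t,h)$,*

$$\operatorname{Var}R\le C\Big(\frac1{n\delta}+\frac{G''}n+\sum_{d\in\mathcal D,\,\pm}\mathbb E(\Xi_d^\pm-d\cdot\nabla G)^2\Big).$$

*Proof.* First consider any model whose side information is at least $\delta I$. Let $y=Ue$ and $y'=Ue'$ for unit vectors $e,e'$; the case of $V$ is identical. Split off from the side information an observation $\sqrt\delta\,y+z$, with $z$ standard Gaussian. The Jacobian of $\hat y'$ in $z$ is $\sqrt\delta\operatorname{Cov}(y',y)$. Put

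$$T=z\cdot\hat y'-\sqrt\delta\operatorname{Tr}\operatorname{Cov}(y',y).$$

Two Gaussian integrations by parts give $\mathbb ET^2\le\mathbb E|\hat y'|^2+\delta\,\mathbb E|\operatorname{Cov}(y',y)|^2$. The sum $\sqrt\delta\,y\cdot\hat y'+T$ is a function of the observations, so its two terms have the same posterior variance. Therefore

$$\mathbb E\big((y-\hat y)\cdot\hat y'\big)^2\le Cn/\delta+\mathbb E|\operatorname{Cov}(y',y)|^2. \tag{8}$$

Let $\vartheta=1/(n\delta)+G''/n$. Expand both samples in $R$ around the posterior mean. The two linear terms are bounded by (8), and the bilinear term has second moment at most $C\,\mathbb E|\operatorname{Cov}(\mathbf X)|^2/n^2$. Hence $\mathbb E|R-\langle R\rangle|^2\le C\vartheta$.

The components of $\langle R\rangle$ are symmetric. It thus remains to control $d\cdot\langle R\rangle=|\hat y_0|^2/n$ for $d\in\mathcal D$. By Itô's formula,

$$d\log\mathcal Z_r=\tfrac12|\hat y_r|^2dr+\hat y_r\cdot dB_r,$$

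where $B$ is the innovation Brownian motion. So $\Xi_d^+$ and $\Xi_d^-$ are the averages of $|\hat y_r|^2/n$ over $[0,\delta]$ and $[-\delta,0]$, up to errors with second moment at most $C/(n\delta)$.

For $r<r'$ we have

$$|\hat y_{r'}|^2\ge|\hat y_r|^2+2\hat y_r\cdot(\hat y_{r'}-\hat y_r).$$

By Jensen's inequality and (8), the last scalar product has second moment at most $Cn/\delta+n\,\partial_r^2G(t,h+rd)$. This is at most $Cn^2\vartheta$ at $r=0$. Its average over $[-\delta,0]$ is at most $Cn/\delta$, since $\nabla G$ is bounded. We obtain

$$\Xi_d^--T'\le|\hat y_0|^2/n\le\Xi_d^++T',\qquad \mathbb ET'^2\le C\vartheta,$$

which proves the lemma. ∎

**Proposition 2 (Overlap concentration).** *Assume that the rows of $U$ and $V$ are all independent, and that $(t,h)$ stays in a bounded set. Then $\operatorname{Var}\log\mathcal Z(t,h)\le Cn$.*

*Suppose moreover that $h\succeq2\delta I$. Let $\omega$ bound the oscillation of $(t\,\partial_tG,\nabla G)(t,h')$ over $|h'-h|\le\delta$. Then*

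$$\operatorname{Var}R\le C\Big(\omega^2+\frac{\omega}{n\delta^2}+\frac1{n\delta}+\frac{G''}n\Big).$$

*Proof.* Let $O$ be the vector of all observations, normalized to have standard noise. We claim that every smooth Lipschitz $f$ satisfies

$$\operatorname{Var}f(O)\le C\,\mathbb E|\nabla f(O)|^2. \tag{9}$$

Related inequalities appear in [3]. Given $\mathbf X$, this is the Gaussian Poincaré inequality, so it remains to bound the variance of $\mathbb E[f\mid\mathbf X]$.

Changing $U_i$ shifts the mean of $O$ by a vector $b$ with $|b|\le C$, supported on the coordinates that involve $U_i$. Let $z$ be the noise in those coordinates. The resulting change in $\mathbb E[f\mid\mathbf X]$ is $\mathbb E[f\,(e^{b\cdot z-|b|^2/2}-1)\mid\mathbf X]$. By the Cauchy–Schwarz inequality and the Poincaré inequality in $z$, its square is at most

$$(e^{|b|^2}-1)\,\mathbb E[|\nabla_zf|^2\mid\mathbf X].$$

The same holds for each $V_j$, and every coordinate is counted at most twice. The Efron–Stein inequality now gives (9). Applying it to $\log\mathcal Z$ proves the first claim.

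Next apply (9) to $f=\log(\mathcal Z_\delta/\mathcal Z_0)$, counting the increment as a separate observation $\sqrt\delta\,y+z$. The gradient in this observation is $\sqrt\delta\,\hat y_\delta$. The other components of the gradient are increments of posterior means. Martingale increments are orthogonal, so (6) gives

$$\mathbb E|\nabla f|^2\le Cn\delta+n\Big[t\,\partial_tG(t,h')+h\cdot\nabla G(t,h')\Big]_{h'=h}^{h'=h+\delta d}\le Cn(\delta+\omega).$$

Thus $\operatorname{Var}\Xi_d^+\le C(\delta+\omega)/(n\delta^2)$, and likewise for $\Xi_d^-$. Also $|\mathbb E\Xi_d^\pm-d\cdot\nabla G|\le\omega$. We conclude with Lemma 2. ∎

## 5 Proof of Theorem 2

We return to bounded i.i.d. rows, with $|m-\alpha n|\le1$. Replacing $U$ by $\sqrt\lambda\,U$, we may take $\lambda=1$. We write $\Phi(t)=\Phi(t,\alpha)$ and $\Phi=\Phi(1)$. The constants in Sections 5.1 and 5.2 are uniform when the original $(\lambda,\alpha)$ ranges over a compact set. From now on,

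$$\epsilon=n^{-1/2},\qquad\tau=1-t,\qquad w=(\epsilon/\tau)^{2/3}.$$

Assertion 1 of Theorem 2 is a special case of Theorem 3. Here we prove the upper bound and assertion 2.

### 5.1 The potential

Let $\psi(x)=2\psi_{P_U}(x_u)+2\alpha\psi_{P_V}(x_v)$ for $x\in\mathcal C$. Its Hessian is

$$D^2\psi(x)\,d=\big(\mathbb E[C_Ud_uC_U],\ \alpha\,\mathbb E[C_Vd_vC_V]\big), \tag{10}$$

where $C_U=C_{P_U,x_u}$ and $C_V=C_{P_V,x_v}$. These covariances are bounded and positive definite. Hence $D^2\psi$ is bounded and continuous on $\mathcal C$, and uniformly positive definite on bounded sets.

Let $\mathcal M=\{(q_u,\alpha q_v):q\in\Gamma^*\}$. Its elements are characterized by

$$a=\nabla\psi(a^\dagger),\qquad\psi(a^\dagger)-\mathsf H(a)=2\Phi.$$

For distinct $a,b\in\mathcal M$, strict convexity gives

$$2\mathsf H(a-b)=\big(\nabla\psi(a^\dagger)-\nabla\psi(b^\dagger)\big)\cdot(a^\dagger-b^\dagger)>0. \tag{11}$$

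The convex function $G$ lies above its tangent plane at $(0,x)$. At that point the two factors decouple, so for bounded $t,h,x$,

$$G(t,h)\ge\psi(x)+(h-x)\cdot\nabla\psi(x)+t\,\mathsf H(\nabla\psi(x))-C/n. \tag{12}$$

This use of convexity is the Gibbs–Bogoliubov inequality of Okuyama and Ohzeki [16]. The error $C/n$ only accounts for $m\ne\alpha n$.

Put $\ell_a(\sigma,h)=\sigma\mathsf H(a)+h\cdot a$. In (12), take first $x=a^\dagger$ with $a\in\mathcal M$, and then $x=(t\alpha q_v,tq_u)$ with $q\in\Gamma^*(t,\alpha)$. This gives

$$G(t,h)\ge2\Phi+\ell_a(t-1,h)-C/n,\qquad G(t,0)\ge2\Phi(t)-C/n. \tag{13}$$

Letting $n\to\infty$ in (12) at $(t,h)=(1,0)$ shows that

$$s(x):=2\Phi-\psi(x)+x\cdot\nabla\psi(x)-\mathsf H(\nabla\psi(x))\ge0.$$

**Lemma 3.** *The following hold for $x$ in a bounded subset of $\mathcal C$.*

1. *$|x-\nabla\psi(x)^\dagger|^2\le Cs(x)$.*
2. *Let $e$ be a unit eigenvector of $x_u$ with eigenvalue $\mu$, and let $\nu,\rho\ge0$. If $\nu\,ee^\intercal\preceq\nabla\psi(x)_u+\rho I_k$, then $\nu\le C(\mu+\sqrt{s(x)}+\rho)$. The same holds for the index $v$.*

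*Proof.* Let $d=\nabla\psi(x)^\dagger-x$. The point $x_r=x+rd$ lies in $\mathcal C$ for $r\in[0,1]$, and

$$\partial_rs(x_r)=d\cdot D^2\psi(x_r)\big(x_r-\nabla\psi(x_r)^\dagger\big). \tag{14}$$

The right-hand side is at most $(-c+Cr)|d|^2$. Integrating up to a small fixed $r$ and using $s\ge0$ proves 1.

For 2, write $A\lesssim A'$ when $A\preceq CA'+C\sqrt{s(x)}\,I_k$. Let $B_U,B_V$ be the covariance matrices of the priors. Comparison with the best linear estimator gives

$$F_{P_U}(x_u)\succeq B_Ux_u^{1/2}(I_k+x_u^{1/2}B_Ux_u^{1/2})^{-1}x_u^{1/2}B_U\succeq c\,B_Ux_uB_U .$$

With 1, this gives $B_Ux_uB_U\lesssim x_v$. Similarly $B_Vx_vB_V\lesssim x_u$. For $B=B_VB_U$ we deduce that $B^jx_u(B^j)^\intercal\lesssim x_u$ for $0\le j<k$.

By the Cayley–Hamilton theorem, $B^{-1}$ is a linear combination of these powers, so $B^{-1}x_u(B^{-1})^\intercal\lesssim x_u$. Since $B_V^{-1}=B_UB^{-1}$,

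$$\nabla\psi(x)_u\lesssim x_v\lesssim B_V^{-1}x_uB_V^{-1}\lesssim B_Ux_uB_U .$$

Evaluating the quadratic forms at $B_U^{-1}e$ proves 2. ∎

To confine $x$ to a bounded set, let $r_0=1+\sup|\nabla\psi|$ and

$$\rho(x)=(|x|-r_0)_+,\qquad g=\psi+\tfrac12\rho^2 .$$

Then $g$ is convex with Lipschitz gradient, and $\nabla g=\nabla\psi+\rho\,x/|x|$. Passing from $\psi$ to $g$ increases $x\cdot\nabla\psi-\psi$ by $r_0\rho+\rho^2/2$. It increases $\mathsf H(\nabla\psi)$ by at most $(r_0-1)\rho+\rho^2/2$. Therefore, on all of $\mathcal C$,

$$2\Phi-g(x)+x\cdot\nabla g(x)\ge\mathsf H(\nabla g(x))+s(x)+\rho(x). \tag{15}$$

### 5.2 The upper bound: comparison with a barrier

**Proposition 3.** *There are constants $A_1,A_2$ such that, for all $t\in[0,1)$ and $h\succ0$,*

$$G(t,h)\le\phi(t,h):=2\Phi t+\tau\,g(h/\tau)+\frac{A_1}n\operatorname{Tr}h^{-1}+A_2\,\epsilon^{4/3}\tau^{-1/3}.$$

Take $\tau=\epsilon$ and $h=\epsilon I$. Since $G$ is Lipschitz, we get $G(1,0)\le2\Phi+C\epsilon$. With $\alpha=m/n$, this is the upper bound of Theorem 2.

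*Proof.* The constants $C$ below do not depend on $A_1,A_2\ge1$. At $t=0$ we have $G\le\psi+C|h|/n\le g+C/n$, so the claim holds there for $A_2$ large.

The difference $G-\phi$ tends to $-\infty$ as $t\to1$, as $|h|\to\infty$, and as $h$ becomes singular. If the claim fails, $G-\phi$ therefore has a global maximum at some $(t,h)$ with $0<t<1$ and $h\succ0$.

*First-order conditions.* Put $x=h/\tau$, $s=s(x)$ and $\rho=\rho(x)$. At the maximum,

$$\nabla G=\nabla g(x)-\frac{A_1}nh^{-2},\qquad\partial_tG=2\Phi-g(x)+x\cdot\nabla g(x)+\frac{A_2}3w^2. \tag{16}$$

In particular $0\preceq\nabla G\preceq\nabla g(x)$. By (15), the monotonicity of $\mathsf H$ and (7),

$$s+\rho+\frac{A_2}3w^2\le\frac12\operatorname{Var}R. \tag{17}$$

The right-hand side is bounded. Hence $|x|\le C$ and $A_2w^2\le C$, and we may assume $w\le1/4$.

*Distance to the boundary.* Let $\mu$ be the smallest eigenvalue of $h$, and set

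$$\nu=\frac{A_1}{n\mu^2},\qquad\Delta=w+A_1^{-1/3}\sqrt{s+\rho},\qquad\delta=(n\Delta)^{-1/2}.$$

Since $\nabla G\succeq0$, (16) and Lemma 3 give $\nu\le C(\mu/\tau+\sqrt s+\rho)$. Also $\nu(\mu/\tau)^2=A_1w^3$, so one of $\nu$ and $\mu/\tau$ is at most $A_1^{1/3}w$. In both cases $\nu\le CA_1^{1/3}\Delta$. Consequently

$$\frac\delta\mu=\Big(\frac{\nu}{A_1\Delta}\Big)^{1/2}\le CA_1^{-1/3},\qquad\frac\delta\tau=\Big(\frac{w^3}\Delta\Big)^{1/2}\le w. \tag{18}$$

For $A_1$ large, $\delta\le\min(\mu,\tau)/4$.

*Curvature.* Consider the points with $t'\ge0$, $|t'-t|\le\delta$ and $|h'-h|\le2\delta$. On this set, by (18), the full gradient of $\phi$ has Lipschitz constant at most

$$C\big(1/\tau+\nu/\mu+A_2w^2/\tau\big)\le C\Delta/\delta.$$

Since $G-\phi$ is maximal at $(t,h)$, we get $G''(t,h)\le C\Delta/\delta$. For the same reason, $G$ exceeds its tangent plane at $(t,h)$ by at most $C\Delta\delta$ on this set.

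By convexity, $\nabla G(t,h')$ then varies by at most $C\Delta$ over $|h'-h|\le\delta$. So does $\partial_tG(t,h')$ if $t\ge\delta$. If $t<\delta$, then $t\,\partial_tG\le C\delta\le C\Delta$.

*Conclusion.* Proposition 2 applies with $\omega=C\Delta$. We have $1/(n\delta^2)=\Delta$ and $\delta\le\Delta\le C$, so

$$\operatorname{Var}R\le C\Delta^2\le Cw^2+CA_1^{-2/3}(s+\rho).$$

For $A_1$ and $A_2$ large, this contradicts (17). ∎

### 5.3 Concentration along the interpolation

Let $\kappa$ be uniform on $[3,4]$ and independent of everything else. For $a\in\mathcal M$ and $\tau\ge8\epsilon$, define

$$\delta(t)=\tau w=\epsilon^{2/3}\tau^{1/3},\qquad h^a(t)=\tau a^\dagger+\kappa\,\delta(t)I .$$

Along these paths, expectations include $\kappa$.

**Lemma 4.** *In the model $(t,h^a(t))$, we have $\mathbb E|R-a|^2\le Cw^2$ and $\mathbb E|\operatorname{Cov}(\mathbf X)|^2\le Cn/\delta(t)$.*

*Proof.* Write $\delta=\delta(t)$, so that $1/(n\delta^2)=w\le1/4$. Expanding $g$ at $a^\dagger$ gives

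$$2\Phi t+\tau g(h/\tau)\le2\Phi+\ell_a(-\tau,h)+C|h-\tau a^\dagger|^2/\tau .$$

Together with (13) and Proposition 3, this shows that

$$|G(t',h')-2\Phi-\ell_a(t'-1,h')|\le C\delta w$$

whenever $t'\ge0$, $|t'-t|\le\delta$ and $|h'-h^a(t)|\le2\delta$. As in the previous proof, convexity gives $|\nabla G-a|\le Cw$ and $\omega\le Cw$. By Proposition 2, conditionally on $\kappa$,

$$\mathbb E|R-a|^2\le Cw^2+CG''/n.$$

Since $\nabla G$ is bounded, the average of $G''$ over $\kappa$ is at most $C/\delta$. As $1/(n\delta)\le w^2$, both claims follow. ∎

### 5.4 The lower bound

**Lemma 5.** *If $a\ne b$ belong to $\mathcal M$, then $\Phi'_+(1)-\Phi'_-(1)\ge\mathsf H(a-b)/4>0$.*

The relation between differentiability and a unique overlap is also studied in [6, 7].

*Proof.* If $p\succeq a$ and $p\succeq b$, the expansion of $\mathsf H$ gives

$$2\mathsf H(p)-\mathsf H(a)-\mathsf H(b)\ge\mathsf H(p-a)+\mathsf H(p-b)\ge\mathsf H(a-b).$$

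Fix $\tau\in(0,1)$. For large $n$, the pair $r_0\tau I$ dominates both $h^a(1-\tau)$ and $h^b(1-\tau)$. By Lemma 4 and monotonicity, $\nabla G(t',r_0\tau I)+o(1)I$ dominates $a$ and $b$ for all $t'\ge1$. Lemma 1 then gives

$$2\,\partial_tG(t',r_0\tau I)\ge\mathsf H(a)+\mathsf H(b)+\mathsf H(a-b)-o(1).$$

Integrate in $t'$, let $n\to\infty$, and then let $\tau\to0$. We obtain $4\Phi'_+(1)\ge\mathsf H(a)+\mathsf H(b)+\mathsf H(a-b)$. On the other hand, (13) gives $4\Phi'_-(1)\le\mathsf H(a)+\mathsf H(b)$. ∎

**Lemma 6.** *On compact subsets of $(0,\infty)$, the derivative $F'_{n,m}$ is $C\sqrt n$-Lipschitz.*

*Proof.* The relative entropy between the laws of $(U,V,Y)$ at strengths $t$ and $t'$ is $\frac m2M_2(\sqrt t-\sqrt{t'})^2$. By Pinsker's inequality, their total variation distance is at most $C\sqrt n\,|t-t'|$. The MMSE is the minimum, over uniformly bounded estimators, of the expectation of a bounded loss. It is thus $C\sqrt n$-Lipschitz, and we conclude with (2). ∎

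We can now prove assertion 2. Let $\gamma=\Phi'_+(1)-\Phi'_-(1)$, which is positive by Lemma 5. Suppose that $F'_{n,m}(1)\le\Phi'_+(1)-\gamma/2$. For small $r>0$, (13) and Lemma 6 give

$$\Phi+r\Phi'_+(1)-\frac Cn\le F_{n,m}(1+r)\le F_{n,m}(1)+r\Big(\Phi'_+(1)-\frac\gamma2\Big)+C\sqrt n\,r^2 .$$

The choice $r=\gamma/(4C\sqrt n)$ yields

$$F_{n,m}(1)-\Phi\ge\frac{\gamma^2}{16C\sqrt n}-\frac Cn .$$

Otherwise $F'_{n,m}(1)\ge\Phi'_-(1)+\gamma/2$, and the same argument applies at $1-r$. ∎

## 6 Proof of Theorem 3

We keep the normalization $\lambda=1$ and assume that $\mathcal M$ is finite. The formulas (3)–(5) are compatible with this rescaling.

We consider the models $(t,h^a(t))$, for $a\in\mathcal M$, simultaneously. They share the signal, the matrix observation and $\kappa$, and their side channels have independent noises. We write $\langle\cdot\rangle_a$, $\hat U^a$ and $\hat V^a$ for their posterior means.

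### 6.1 Fixed point equations

Absorbing $\alpha$ into $c_v$, equations (3) for $a\ne b$ become

$$c_u=F_{P_U}(a_v,b_v;tc_v),\qquad c_v=\alpha F_{P_V}(a_u,b_u;tc_u). \tag{19}$$

**Lemma 7.** *For $0\le t<1$, the system (19) has a unique admissible solution $c^{ab}(t)$. It is continuous in $t$.*

*Proof.* The right-hand side of (19) maps the compact convex set of admissible pairs continuously into itself. Brouwer's theorem gives a solution.

The linear map $\mathcal T_ad=(D^2\psi(a^\dagger)d)^\dagger$ preserves $\mathcal C$. By the Perron–Frobenius theorem for cones, its spectral radius $\varrho$ is an eigenvalue with an eigenvector $d\in\mathcal C$. The identity (14), applied in this direction, gives

$$\partial_rs(a^\dagger+rd)=r(1-\varrho)\,d\cdot D^2\psi(a^\dagger)d+o(r).$$

Since $s\ge0=s(a^\dagger)$, we get $\varrho\le1$.

Let $\Pi_a$ be a product of $N$ independent copies of $C_UC_V$, where $C_U$ and $C_V$ are independent and are taken at $x=a^\dagger$. By (10),

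$$\alpha^N\mathbb E|\Pi_a|^2=\operatorname{Tr}(\mathcal T_a^{2N}I)_v\le e^{o(N)} .$$

Now let $d$ be the difference of two solutions. Gaussian interpolation between their cross-covariances gives

$$d_u=t\,\mathbb E[C_U^ad_vC_U^b],\qquad d_v=t\alpha\,\mathbb E[C_V^ad_uC_V^b],$$

for some couplings of the posterior covariances of the two phases. Iterating, $d_u=(t^2\alpha)^N\mathbb E[\Pi_ad_u\Pi_b^\intercal]$. By the Cauchy–Schwarz inequality, $|d_u|\le t^{2N}e^{o(N)}|d_u|$. Hence $d=0$. Continuity follows from uniqueness and compactness. ∎

**Lemma 8.** *For $a\ne b$ and fixed $t\in(0,1)$, we have $\frac1n(\hat U^{a\intercal}\hat U^b,\hat V^{a\intercal}\hat V^b)\to c^{ab}(t)$ in probability.*

*Proof.* We make the cavity computation of [14, Section 5.2] in the two models at once. Delete all observations involving $U_1$ or $U_2$. Write $\langle\cdot\rangle_a'$ for the resulting posterior, and $\bar V^a=\langle v\rangle'_a$.

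The original posterior of $v$ is obtained by reweighting with a factor $D(v)>0$, and $\mathbb E\langle D^{\pm2}\rangle_a'\le C$. For $0\le f\le1$, the Cauchy–Schwarz inequality gives

$$\langle f\rangle'_a\le\big(\langle f\rangle_a\langle D\rangle'_a\langle D^{-1}\rangle'_a\big)^{1/2}.$$

By Lemma 4, $v^\intercal V/n$ therefore converges to $a_v$ under the cavity posterior. By the Nishimori identity, so does the overlap of two samples. In particular,

$$\bar V^{a\intercal}\bar V^a/n\to a_v,\qquad\mathbb E|\hat V^a-\bar V^a|^2=\mathbb E|\hat V^a|^2-\mathbb E|\bar V^a|^2=o(n). \tag{20}$$

Let $i\in\{1,2\}$ and let $Z_i$ be the $i$-th row of the noise. Uniformly for bounded $u\in\mathbb R^k$,

$$\Big\langle e^{\sqrt{t/n}\,u^\intercal v^\intercal Z_i+\frac tnu^\intercal v^\intercal VU_i-\frac t{2n}|vu|^2}\Big\rangle_a'-e^{\sqrt{t/n}\,u^\intercal\bar V^{a\intercal}Z_i+t\,u^\intercal a_vU_i-\frac t2u^\intercal a_vu}\to0$$

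in $L^2$. Indeed, expand the square and integrate over $Z_i$. Each of the three resulting exponentials converges boundedly to $\exp(2t\,u^\intercal a_vU_i+t\,u^\intercal a_vu)$. The same computation applies to the product of the weights of the two rows.

Multiply by the side-channel weights and integrate over the prior. The limiting denominators have bounded negative moments, so

$$\hat U_i^a=\nabla\Lambda_{P_U,a_v}\Big(a_vU_i+\sqrt{t/n}\,\bar V^{a\intercal}Z_i+(\tau a_v)^{1/2}z_i^a\Big)+o_{\mathbb P}(1),$$

where $z_i^a$ is the side-channel noise. The same holds for $b$.

Given the cavity observations, the main terms for $i=1$ and $i=2$ are independent. For each $i$, the two noises are jointly Gaussian. By (20), their covariances are $a_v+o_{\mathbb P}(1)$ and $b_v+o_{\mathbb P}(1)$, and their cross-covariance is $t\,\hat V^{a\intercal}\hat V^b/n+o_{\mathbb P}(1)$.

Extend $F_{P_U}(a_v,b_v;\cdot)$ continuously to all matrices, and let $f_n$ be its value at $t\,\hat V^{a\intercal}\hat V^b/n$. By exchangeability of the rows,

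$$\mathbb E\big|\hat U^{a\intercal}\hat U^b/n-f_n\big|^2=\mathbb E\big[(\hat U_1^a\hat U_1^{b\intercal}-f_n)\cdot(\hat U_2^a\hat U_2^{b\intercal}-f_n)\big]+o(1)\to0 .$$

The argument for the columns is identical. Every limit in law of the cross-overlaps is therefore admissible and solves (19). Lemma 7 identifies it. ∎

### 6.2 Gaussian fluctuations: interpolation method

Define

$$\xi_a^n(t)=\epsilon\Big(\log\mathcal Z(t,h^a(t))-n\Phi-\frac n2\ell_a(-\tau,h^a(t))\Big).$$

**Proposition 4.** *For $\theta\in\mathbb R^{\mathcal M}$ and $K\ge8$,*

$$\limsup_{n\to\infty}\Big|\mathbb E\,e^{i\theta\cdot\xi^n(1-K\epsilon)}-e^{-\theta^\intercal\Sigma\theta/2}\Big|\le C_\theta K^{-1/3}.$$

*Proof.* At $t=0$, each log-likelihood ratio is a sum of independent terms with bounded moments. Its mean differs from the centering by $O(1+n\delta(0)^2)=O(n^{1/3})$. By the central limit theorem, $\xi^n(0)$ converges to a centered Gaussian vector whose covariance is given by the first two terms of (4).

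For $R=R(\mathbf x,\mathbf x')$, set

$$\mathcal K_{ab}(\mathbf x,\mathbf x')=t\,\mathsf H(R)+\mathbf 1_{a=b}\,h^a(t)\cdot R .$$

The Hamiltonian of model $a$ is $n\mathcal K_{aa}(\mathbf x,\mathbf X)-\frac n2\mathcal K_{aa}(\mathbf x,\mathbf x)$ plus a centered Gaussian process. These processes have joint covariance $n\mathcal K_{ab}$.

Let $\Theta=e^{i\theta\cdot\xi^n(t)}$, and let dots denote derivatives in $t$. Gaussian integration by parts gives

$$\frac d{dt}\mathbb E\Theta=\mathbb E\Big[\Theta\Big(i\sqrt n\sum_a\theta_aD_a-\frac12\sum_{a,b}\theta_a\theta_b\big\langle\dot{\mathcal K}_{ab}(\mathbf x,\mathbf x')\big\rangle_{a,b}\Big)\Big]. \tag{21}$$

Here $\langle\cdot\rangle_{a,b}$ draws $\mathbf x$ and $\mathbf x'$ independently from the posteriors $a$ and $b$, and

$$D_a=\big\langle\dot{\mathcal K}_{aa}(\mathbf x,\mathbf X)\big\rangle_a-\tfrac12\big\langle\dot{\mathcal K}_{aa}(\mathbf x,\mathbf x')\big\rangle_{a,a}-\tfrac12\tfrac d{dt}\ell_a(-\tau,h^a).$$

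A direct computation gives

$$\tfrac d{dt}\ell_a(-\tau,h^a)=-\mathsf H(a)+\kappa\dot\delta\,I\cdot a,$$

$$\dot{\mathcal K}_{aa}-\tfrac d{dt}\ell_a(-\tau,h^a)=\mathsf H(R-a)+\kappa\dot\delta\,I\cdot(R-a).$$

Since $|\dot\delta|=w/3$, Lemma 4 yields $\mathbb E|D_a|\le Cw^2$. The first sum in (21) thus contributes at most

$$C_\theta\sqrt n\int_{K\epsilon}^1(\epsilon/\tau)^{4/3}\,d\tau\le3C_\theta K^{-1/3}.$$

The brackets in the second sum are bounded. Fix $t\in(0,1)$. For $a=b$, the bracket converges in probability to $-\mathsf H(a)$. For $a\neq b$, it equals $n^{-2}\langle uv^\intercal\rangle_a\cdot\langle uv^\intercal\rangle_b$. The covariance bound of Lemma 4 lets us replace $\langle uv^\intercal\rangle_a$ by $\hat U^a\hat V^{a\intercal}$, and likewise for $b$. By Lemma 8, the limit is then $\mathsf H(c^{ab}(t))$.

The integrals of these limits over $[0,1]$ form the last term of (4). Solving the linear equation (21), with dominated convergence for the error in its coefficient, proves the proposition. ∎

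### 6.3 The final part

It remains to cross the last window, of width of order $\epsilon$. For $z=(\sigma,\eta)\in\mathbb R\times\mathcal C$, write $\mathcal Z[z]=\mathcal Z(1+\epsilon\sigma,\epsilon\eta)$.

We realize this model in two stages. First we make a matrix observation $Y_0$ of strength $1-\epsilon\log n$. Then we make additional observations, with fresh noise and parameters $(\epsilon(\sigma+\log n),\epsilon\eta)$. Put

$$W_n(z)=2\epsilon\,\big(\mathbb E[\log\mathcal Z[z]\mid\mathbf X,Y_0]-n\Phi\big).$$

By the Gaussian Poincaré inequality, the fresh noise contributes a variance $O(\sqrt n\log n)$ to $\log\mathcal Z[z]$. Hence, locally uniformly in $z$,

$$2\epsilon(\log\mathcal Z[z]-n\Phi)-W_n(z)\to0\quad\text{in }L^2. \tag{22}$$

Gaussian integration by parts shows that the functions $W_n$ are uniformly Lipschitz. By (13) and Propositions 2 and 3, $W_n(0)$ is bounded in $L^2$. The sequence is therefore tight for local uniform convergence. Let $W$ be the limit in law of a subsequence.

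**Lemma 9.** *Almost surely, $W$ is convex, and at almost every $z$ it satisfies $\nabla W\in\mathcal C$ and $\partial_\sigma W=\mathsf H(\nabla W)$.*

*Proof.* Fix a dense sequence of points $z$. Let $\mathcal L$ list the values of $W_n$ at those of the first $\lfloor\log n\rfloor$ points where it is defined, rounded to multiples of $1/n$ and clipped to $[-n,n]$. This function of $(\mathbf X,Y_0)$ takes $e^{O(\log^2n)}$ values.

Let $\mathbb E^\circ$ denote conditioning on $(Y_0,\mathcal L)$. Let $\mathcal Z^\circ[z]$ be the likelihood ratio of the additional observations when the prior is the conditional law of $\mathbf X$. With $\mathcal Z_0$ the likelihood ratio of $Y_0$, Bayes' rule gives

$$\mathcal Z_0\,\mathcal Z^\circ[z]=\mathcal Z[z]\ \frac{\mathbb P(\mathcal L\mid\text{all observations})}{\mathbb P(\mathcal L\mid Y_0)} .$$

The logarithm of the last fraction is $O(\log^2n)$ in $L^2$. Moreover, $W_n(z)$ is within $o(1)$ in $L^2$ of a function of $\mathcal L$. Define

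$$W_n^\circ(z)=2\epsilon\big(\mathbb E^\circ\log\mathcal Z^\circ[z]+\log\mathcal Z_0-n\Phi\big).$$

By (22), $W_n^\circ(z)-W_n(z)\to0$ in $L^2$, and the conditional variance of $\epsilon\log\mathcal Z^\circ[z]$ tends to zero in mean.

Up to scaling and an additive constant, $W_n^\circ$ is the function $G$ of Section 4 for the conditional prior. It is thus convex and uniformly Lipschitz, with $\nabla W_n^\circ\in\mathcal C$. These properties pass to $W$.

Apply (7) and Lemma 2 to the conditional prior, with $\delta=\epsilon\delta'$ for a small fixed $\delta'$. Integrate over a compact subset $\mathcal B$ of the interior of $\mathbb R\times\mathcal C$, and take expectations. The terms of Lemma 2 behave as follows.

- The term $1/(n\delta)$ equals $\epsilon/\delta'$.
- The term $G''/n$ is $\epsilon$ times a second derivative of a Lipschitz convex function, so its integral is $O(\epsilon)$.
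- The conditional variances of $\Xi_d^\pm$ tend to zero in mean.
- The conditional means of $\Xi_d^\pm$ are difference quotients of $W_n^\circ$ with step $\delta'$. Their squared distance to $d\cdot\nabla W_n^\circ$ has integral $O(\delta')$, because this derivative is bounded and monotone in the direction $d$.

Letting $n\to\infty$ and then $\delta'\to0$ gives

$$\mathbb E\int_{\mathcal B}|\partial_\sigma W_n^\circ-\mathsf H(\nabla W_n^\circ)|\,dz\to0 .$$

Gradients of converging convex functions converge almost everywhere, so $W$ satisfies the equation. ∎

**Lemma 10.** *Almost surely, $\nabla W\in\mathcal M$ almost everywhere.*

*Proof.* Let $x\succ0$. Proposition 3, at $\tau=K\epsilon$ and $h=\tau x$, gives

$$\mathbb EW(-K,Kx)\le K(g(x)-2\Phi)+o(1)\qquad(K\to\infty).$$

By Proposition 2, the variance of $W(z)$ is bounded uniformly in $z$. The limit of $W(-K,Kx)/K$ exists by convexity, and is therefore almost surely at most $g(x)-2\Phi$.

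Use a countable dense set of points $x$. Almost surely, every gradient $(\mathsf H(p),p)$ of $W$ then satisfies

$$x\cdot p-\mathsf H(p)\le g(x)-2\Phi\qquad\text{for all }x\in\mathcal C .$$

Choose $x\in\mathcal C$ maximizing $x\cdot p-g(x)$. Then $p=\nabla g(x)-N$ with $N\in\mathcal C$ and $x\cdot N=0$. By (15),

$$s(x)+\rho(x)+\mathsf H(\nabla g(x))-\mathsf H(p)\le0 .$$

Since $0\preceq p\preceq\nabla g(x)$, this forces $s(x)=\rho(x)=0$. By the first part of Lemma 3, $\nabla\psi(x)\in\mathcal M$.

The range of $N$ lies in the kernel of $x$, and $N\preceq\nabla\psi(x)$. By the second part of Lemma 3, $N=0$. Hence $p\in\mathcal M$. ∎

A Lipschitz convex function is the supremum of its tangent planes at any dense set of points. Lemmas 9 and 10 thus give

$$W=\max_{a\in\mathcal M}\,(2\xi_a+\ell_a),\qquad\text{where }\ 2\xi_a=\inf(W-\ell_a)\in[-\infty,\infty).$$

At time $1-K\epsilon$, the path of phase $a$ is at the point $z_K^a=(-K,\,Ka^\dagger+\kappa K^{1/3}I)$. For $b\ne a$, (11) gives

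$$(\ell_a-\ell_b)(z_K^a)=K\,\mathsf H(a-b)+O(K^{1/3})\to+\infty .$$

Hence $\frac12(W-\ell_a)(z_K^a)\to\xi_a$ almost surely as $K\to\infty$.

For fixed $K$, (22) shows that the vector $\big(\frac12(W-\ell_a)(z_K^a)\big)_a$ is the limit in law of $\xi^n(1-K\epsilon)$. By Proposition 4 and Lévy's continuity theorem, $(\xi_a)$ is finite and has law $\mathcal N(0,\Sigma)$.

This determines the law of $W$, so the whole sequence converges. Evaluating (22) at $z=(\sigma,0)$ gives (5). The variables are bounded in $L^2$, so their expectations converge as well. This proves Theorem 3 and completes the proof of Theorem 2. ∎

## Appendix: Proof of Proposition 1

Let $U_1\sim P_U$ and $r_n=\mathbb E[U_1^2\mathbf 1_{|U_1|>n}]$. We prove that, for large $n$,

$$F_{n,n}(\lambda)-\Phi(\lambda,1)\ge c\,r_n-C\,\frac{\log n}n. \tag{23}$$

This suffices, because a law with finite variance can have $r_n\to0$ arbitrarily slowly.

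A tilde denotes quantities for the prior $\tilde P$, the law of $U_1$ given $|U_1|\le n$. The number $\psi_P(x)$ is the relative entropy of the channel output with respect to noise. It is therefore convex in $P$, and lies between $0$ and $x\,\mathbb E_PX^2/2$. Hence $\psi_{P_U}(x)\le\psi_{\tilde P}(x)+xr_n/2$.

At an optimal couple, $q_u$ minimizes the convex function $\mathcal F(\cdot,q_v)$, and $q_v\le\bar q:=F_{P_V}(\lambda\mathbb EU_1^2)<1$. The sup-inf formula in (M1) then gives

$$\Phi\le\tilde\Phi+\lambda\bar q\,r_n/2 .$$

The event that some $|U_i|$ exceeds $n$ has probability $\beta\le C/n$. On this event, bound the information about $V$ by its entropy, and the information about $U$ given $V$ by the Gaussian channel capacity. We obtain

$$I(U,V;Y)\le\log2+\tilde I(U,V;Y)+\beta n\Big(\log2+\frac12\log\Big(1+\frac{\lambda\mathbb EU_1^2}\beta\Big)\Big)\le\tilde I(U,V;Y)+C\log n .$$

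Also $M_2\ge\tilde M_2+r_n-C/n^2$. By (2) and Theorem 1,

$$F_{n,n}\ge\tilde F_{n,n}+\frac{\lambda r_n}2-C\,\frac{\log n}n\ge\Phi+\frac{\lambda(1-\bar q)}2\,r_n-C\,\frac{\log n}n,$$

which is (23). ∎
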